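# Planning with Parametric and Nonparametric Models for Instance-Optimal Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a policy can be evaluated in a stochastic Lipschitz MDP, given $n$ logged transitions and a parametric model with local error bounds. No coverage is assumed. On each instance, the achievable error is bounded below by that of an oracle mixture of model and data which knows the state distributions of the evaluation policy. We construct a planner that returns a valid confidence interval and comes within a factor $O(T^3\log n)$ of this oracle, where $T$ is the horizon and the oracle receives a $1/\mathrm{poly}(T,\log n)$ fraction of the data. The result holds on any compact metric space, provided that transitions are Lipschitz in the $p$-Wasserstein distance for some $p>1$. This condition is sharp: at $p=1$, every estimator can be forced to lose a factor exponential in $T$.

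## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a policy using data that the policy did not generate. When the data cover the policy poorly, one can simulate it with a parametric model, which is available everywhere but may be biased. One can also stitch together logged transitions, which are reliable only near the states where they were recorded.

Gottesman et al. (2019) proposed a mixture-of-experts (MoE) simulator that switches between these two sources, with a planner choosing the switches to minimize an error bound. They proved consistency for deterministic systems and left stochastic systems open. Their work raises two questions. What is the smallest error that any combination of model and data can achieve? Can planning achieve it?

The natural candidate is the error of an oracle that follows the true trajectories of the policy and picks the best source at each visited state. A real simulator does not know these trajectories. Once it strays from them, it may need large jumps to return to the data, and these can take it further astray. Its error can therefore compound exponentially even when the dynamics never expand distances. Looking ahead should prevent this, but in a stochastic system, selecting transitions by their recorded outcomes biases the estimate.

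Our main contribution is to determine when this compounding can be avoided. Write $\Phi_k$ for the oracle's error on a random $1/k$ fraction of the data.

- On every instance in the interior of the model class, any valid confidence interval has expected length $\Omega(\Phi_1)$ (Theorem 1).
- If transitions are Lipschitz in $W_p$ for a fixed $p>1$, our MoE simulator gives a valid interval of expected length $O(T^3\log n)\,(\Phi_k+1/n)$, with $k=\mathrm{poly}(T,\log n)$ (Theorem 2). Neither factor depends on dimension or coverage.
- If transitions are Lipschitz only in $W_1$, every estimator has error $\Omega(2^T)(\Phi_k+1/n)$ on some instance, even for $k=2^T$ (Theorem 3).

## 2 Background and Notation

At steps $t=1,\dots,T$, the states $\mathcal X_t$ and the state-action pairs $\mathcal Z_t$ form compact metric spaces of diameter at most 1. All metrics are denoted $\Delta$, and $W_p$ is the Wasserstein distance. Spaces at different steps are disjoint, and $\mathcal X_{T+1}$ is a single point. Distances and Lipschitz conditions always refer to points of the same step. We write $p'=p/(p-1)$.

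The initial distribution $p_0$ and the evaluation policy $\pi_e$ are known. We view $\pi_e(x)$ as a distribution on pairs and assume $W_1(\pi_e(x),\pi_e(x'))\le\Delta(x,x')$. The mean reward $r(z)\in[0,1]$ and the next-state law $P(z)$ are unknown. Let $d_t$ be the law of the pair at step $t$ under $\pi_e$, and write
$$\langle f\rangle=\sum_{t=1}^T\int f\,\mathrm dd_t .$$
The goal is to estimate $v=\langle r\rangle$.

We are given a parametric model $(\hat r,\hat P)$, with $\hat r\in[0,1]$, and a 1-Lipschitz error bound $\varepsilon(z)\in[0,1]$. Taking $\varepsilon\equiv1$ amounts to having no model. For $p\in[1,\infty]$, the class $\mathcal M_p\subseteq\mathcal M_1$ consists of the MDPs with
$$|r(z)-r(z')|\le\Delta(z,z'),\qquad W_p(P(z),P(z'))\le\Delta(z,z'),$$
$$|r(z)-\hat r(z)|\le\varepsilon(z),\qquad W_1(P(z),\hat P(z))\le\varepsilon(z).$$
Other Lipschitz constants are handled by rescaling the metric at each step and truncating it at 1. Dynamics $x'=f(z,w)$ that are Lipschitz in $z$ for each value of an independent noise $w$ satisfy the condition with $p=\infty$.

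The data consist of a fixed design $D=(z_1,\dots,z_n)$, with $n\ge2$, and outcomes $(R_i,X_i')$ that are independent across $i$. Here $R_i\in[0,1]$ has mean $r(z_i)$, and $X_i'\sim P(z_i)$. The model is fixed independently of these outcomes. Independent trajectories from an unknown behavior policy fit this setting if we keep one predetermined step of each and condition on its pair.

**The oracle mixture.** An *assignment rule* sends each pair $z$, possibly at random, either to the model at cost $\varepsilon(z)$, or to a logged transition $i$ of the same step at cost $\Delta(z,z_i)$. Apply the rule along a true trajectory of $\pi_e$. Let $\beta$ be its expected total cost and $w_i$ the probability that it uses transition $i$. Define
$$\Phi(D)=\inf_{\text{rules}}\big(\beta+\|w\|_2\big).\tag{1}$$
The two terms measure bias and standard deviation. Let $D_k$ retain each logged transition independently with probability $1/k$, and put $\Phi_k=\mathbb E\,\Phi(D_k)$. This is nondecreasing in $k$.

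## 3 Related Work

Stitching logged transitions without replacement is due to Fonteneau et al. (2010, 2013). They assume Lipschitz dynamics for each noise value, and their bias bounds depend on the worst-case sparsity of the data. Giegrich et al. (2023) prove consistency of nearest-neighbor resampling in stochastic systems. Tang et al. (2020) give intervals for deterministic systems, with length controlled by a covering radius. Asadi et al. (2018) study error propagation under $W_1$-Lipschitz dynamics, and Lemma 1 follows their argument. The idea of planning over sources comes from Gottesman et al. (2019).

One-step problems are much better understood. With a fixed design, their optimal error is a modulus of continuity (Donoho, 1994), which Armstrong and Kolesár (2021) work out for treatment effects under Lipschitz smoothness. Mou et al. (2023) and Khan et al. (2023) give further optimality results without overlap. Lemma 5 and Theorem 1 are direct adaptations of this theory. In the multi-step problem, the distributions $d_t$ must themselves be inferred through the unknown dynamics. Duan and Wang (2020) treat linear function classes. Li and Jiang (2026) allow general classes, choose weights one step at a time, and bound the error through the resulting matching losses. We know of no earlier result that matches the modulus in stochastic Lipschitz MDPs with polynomial loss, or that shows when this is impossible.

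Our proofs borrow several ideas. These are congestion prices from online routing (Aspnes et al., 1997), approximate counters (Morris, 1978), Russian roulette from Monte Carlo simulation, the variational form of conditional value-at-risk (Rockafellar and Uryasev, 2000), transcript counting from adaptive data analysis (Blum and Hardt, 2015; Dwork et al., 2015), and moment matching for unseen species (Wu and Yang, 2019).

## 4 Method

The simulator plans with one part of the data and simulates with the other. Each use of a group of transitions raises its price. Expensive groups are then read rarely and given large weights, so that price accounts for variance.

Fix $p>1$ and an accuracy $\theta\in[1/n,1/2]$ that is a power of two. Put $\eta=(24T)^{-p'}$. Let the grid $\mathcal G$ consist of $0,\theta,\theta(1+\eta),\theta(1+\eta)^2,\dots$, up to the first point that is at least $2T$. Let $\Gamma=O(\eta^{-1}\log(nT))$ bound its size for all such $\theta$. Set
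$$m=\Big\lceil\frac{\ln\big(2n^4\Gamma(n^2+1)^\Gamma\big)}{2\eta^2}\Big\rceil,\qquad k=m+\lceil\log_2 4n\rceil=O\big((24T)^{3p'}\log^2(nT)\big).\tag{2}$$

**Sites.** At each step, repeat the following while at least $k$ transitions of that step are unassigned. Find the smallest closed ball, centered at a logged pair, that contains $k$ unassigned transitions, and group $k$ of them into a *site* $s$. Denote its center by $z_s$ and its radius by $\rho_s$. Its first $m$ members are used for planning, and the others form a queue. This construction uses only the design.

**Options and prices.** The *anchors* at step $t$ are a finite $\theta$-net of $\mathcal Z_t$. An *option* $o$ is a site $s$ or an anchor $y$. Its cost from a pair $z$ of the same step is
$$c(z,s)=\Delta(z,z_s)+4\rho_s,\qquad c(z,y)=\Delta(z,y)+\varepsilon(y).$$
Each option has a counter $j_o$ and a price $\lambda_o=\theta(2^{j_o}-1)$. Anchors always have $j_o=0$. An option is *open* while $\lambda_o<2$. An open site has $2^{j_s}\le2/\theta$, so its queue is never empty.

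> **Algorithm 1: Priced MoE simulator**
>
> Set all counters to 0. For each of $N=\theta^{-2}$ episodes:
>
> 1. Compute the plan (4)–(5) from the current prices.
> 2. Draw $\hat x_1\sim p_0$ and an independent integer $B\ge0$ with $\Pr(B\ge j)=2^{-j}$.
> 3. For $t=1,\dots,T$, draw $\hat z_t\sim\pi_e(\hat x_t)$ and let $o_t$ attain the minimum in (5) at $\hat z_t$.
>    - If $o_t$ is an anchor $y$, collect $\hat r(y)$ and draw $\hat x_{t+1}\sim\hat P(y)$.
>    - If it is a site with $j_{o_t}\le B$, read the reward and $\hat x_{t+1}$ from the first unread transition in its queue.
>    - Otherwise abort the episode and give it weight $\omega=0$.
> 4. If the episode was completed, let $g$ be its total reward, $\kappa=\sum_t[c(\hat z_t,o_t)+\lambda_{o_t}]$ its cost, and $\omega=\max_t2^{j_{o_t}}$ its weight.
> 5. In either case, add 1 to the counter of each site that was read.
>
> Return the episode averages $\hat v$ of $\omega g$ and $\hat\kappa$ of $\omega\kappa$.

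### 4.1 Bounding the value error by the simulation cost

Let $\mathbb E_e$ condition on the planning outcomes and on everything read or drawn before episode $e$. Decisions to read a transition never depend on unread outcomes. These therefore remain independent, with their original laws.

The *full trajectory* of an episode is the one that would result if the abort rule were ignored. It is conditionally independent of $B$, and we define $g\in[0,T]$ and $\kappa\in[0,7T]$ on it. Given the full trajectory, the episode is completed with probability $1/\max_t2^{j_{o_t}}$. Writing $C_e=\mathbb E_e\kappa$, we obtain
$$\mathbb E_e[\omega g]=\mathbb E_eg,\qquad\mathbb E_e[\omega\kappa]=C_e,\qquad\mathbb E_e\omega^2\le1+C_e/\theta,\qquad\omega\le2/\theta.\tag{3}$$
Let $\hat d_t$ be the conditional law of $\hat z_t$ on the full trajectory, and let $c_t=\mathbb E_e\,c(\hat z_t,o_t)$.

**Lemma 1.** *For every MDP in $\mathcal M_1$ and every $t$, we have $W_1(\hat d_t,d_t)+c_t\le C_e$. Consequently $|\mathbb E_eg-v|\le TC_e$.*

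*Proof.* When option $o$ is used at $z$, the mean reward is within $c(z,o)$ of $r(z)$, and the next-state law is within $c(z,o)$ of $P(z)$ in $W_1$. Neither $P$ nor $\pi_e$ increases $W_1$, so $W_1(\hat d_{t+1},d_{t+1})\le W_1(\hat d_t,d_t)+c_t$. Since $\hat d_1=d_1$ and $\sum_tc_t\le C_e$, the first claim follows. The error in the expected reward at step $t$ is at most $W_1(\hat d_t,d_t)+c_t$, which gives the second. ∎

**Lemma 2.** *For every MDP in $\mathcal M_1$ and $\ell\ge1$, with probability at least $1-3e^{-\ell}$,*
$$|\hat v-v|\le3T\hat\kappa+45T^2\theta\ell .$$

*Proof.* See Appendix A.

### 4.2 Planning to minimize the cost

The planner estimates future cost by a backward recursion, starting from $V_{T+1}=0$. For an anchor $y$ and a site $s$ at step $t$, put
$$G(y)=\int V_{t+1}\,\mathrm d\hat P(y),\qquad G(s)=\Big\lfloor\max_{u\in\mathcal G}\Big(\frac1m\sum_i\min\{V_{t+1}(X_i'),u\}-\eta u\Big)\Big\rfloor_{\mathcal G}.\tag{4}$$
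The sum runs over the planning members of $s$, and $\lfloor\cdot\rfloor_{\mathcal G}$ rounds down to the grid. Then put
$$J_t(z)=\min_{o\text{ open}}\big[c(z,o)+\lambda_o+G(o)\big],\qquad V_t(x)=\int J_t\,\mathrm d\pi_e(x),\tag{5}$$
breaking ties in a fixed order. Both functions are 1-Lipschitz. They take values in $[0,2T]$, because an anchor costs at most 2.

Let $\bar P_s$ be the average of $P(z_i)$ over the planning members of $s$. Call a plan *accurate* if, for every site $s$ and every $u\in\mathcal G$, the empirical average in (4) is within $\eta u$ of $\int\min\{V_{t+1},u\}\,\mathrm d\bar P_s$.

**Lemma 3.** *With probability at least $1-1/n$, the plans of all $N$ episodes are accurate.*

*Proof.* See Appendix B.

An accurate plan can still miss rare, expensive outcomes, since each site has only $m$ planning samples. The next lemma shows that for $p>1$, the missed cost is controlled by the cost along true trajectories plus a fraction of the simulator's own cost. This is the only place where we use more than $W_1$-continuity. Define the cheapest one-step cost
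$$\phi(z)=\min_{o\text{ open}}[c(z,o)+\lambda_o].$$

**Lemma 4.** *If the MDP is in $\mathcal M_p$ and the plan of episode $e$ is accurate, then $C_e\le8T(\langle\phi\rangle+\theta)$.*

*Proof.* **The plan is cheap on true trajectories.** Accuracy gives $G(s)\le\int V_{t+1}\,\mathrm d\bar P_s$. So for every option $o$ and pair $z$ at step $t$,
$$G(o)\le\int V_{t+1}\,\mathrm dP(z)+c(z,o).$$
Choosing the option that attains $\phi(z)$ gives $J_t(z)\le2\phi(z)+\int V_{t+1}\,\mathrm dP(z)$. Integrating and iterating,
$$\int J_t\,\mathrm dd_t\le2\langle\phi\rangle\quad\text{for all }t.\tag{6}$$

**The missed cost.** Fix $t$, write $V=V_{t+1}$, and define
$$H(\nu)=\inf_{u\ge0}\Big[\int(V-u)_+\,\mathrm d\nu+5\eta u\Big].$$
Then $0\le H(\nu)\le\int V\,\mathrm d\nu$, and it suffices to consider $u\le2T$.

For such $u$, let $\mu=\int\min\{V,u\}\,\mathrm d\bar P_s\le u$. There is a grid point in $[u,2u+\theta]$, so by accuracy the maximum in (4) is at least $\mu-4\eta u-\theta$. Also $\lfloor a\rfloor_{\mathcal G}\ge(1-\eta)a-\theta$ on $[0,2T]$. Hence $G(s)\ge\mu-5\eta u-2\theta$, and optimizing over $u$ gives
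$$\int V\,\mathrm d\bar P_s-G(s)\le H(\bar P_s)+2\theta.\tag{7}$$

**The missed cost varies slowly.** Let $(X,X')$ be an optimal $W_p$ coupling of $\nu\ne\nu'$. Put $\zeta=W_p(\nu,\nu')$ and $a=\zeta\eta^{-1/p}$. Since $V$ is 1-Lipschitz,
$$(V(X')-u-a)_+\le(V(X)-u)_++(\Delta(X,X')-a)_+ .$$
For $p<\infty$, the last term has mean at most $\zeta^p/a^{p-1}=\zeta\eta^{1/p'}$. For $p=\infty$ it vanishes. Raising the threshold by $a$ adds $5\eta a=5\zeta\eta^{1/p'}$. Therefore
$$|H(\nu)-H(\nu')|\le6\eta^{1/p'}W_p(\nu,\nu')=\frac{W_p(\nu,\nu')}{4T}.\tag{8}$$
In particular, $z\mapsto H(P(z))$ is $1/(4T)$-Lipschitz. For $t<T$, its integral under $d_t$ is at most $\int J_{t+1}\,\mathrm dd_{t+1}\le2\langle\phi\rangle$.

**Summing over steps.** Suppose site $s$ is used at $z$. The next-state law of its first unread transition is within $2\rho_s\le c(z,s)/2$ of $\bar P_s$ in $W_1$. By mixing couplings, $W_p(\bar P_s,P(z))\le c(z,s)$. By (7) and (8), the mean of $V$ at the next state exceeds $G(s)$ by at most
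$$\frac{c(z,s)}2+\frac{c(z,s)}{4T}+H(P(z))+2\theta .$$
For an anchor the excess is zero, so the same bound holds. Averaging over $\hat z_t$ and applying Lemma 1 gives, for $t<T$,
$$\mathbb E_e[J_{t+1}(\hat z_{t+1})-G(o_t)]\le\frac{c_t}2+\frac{C_e}{4T}+2\langle\phi\rangle+2\theta .$$
Now $\kappa=\sum_t[J_t(\hat z_t)-G(o_t)]$ and $G(o_T)=0$, while (6) gives $\mathbb E_eJ_1(\hat z_1)\le2\langle\phi\rangle$. Summing,
$$C_e\le\tfrac12C_e+\tfrac14C_e+2T(\langle\phi\rangle+\theta).\qquad∎$$

### 4.3 Comparing with the oracle mixture

Call a function $f$ on pairs *feasible for $D$* if it is 1-Lipschitz, $0\le f\le\varepsilon$, and $\sum_{i}f(z_i)^2\le1$, where the sum runs over $D$.

**Lemma 5.** *$\Phi(D)$ is the maximum of $\langle f\rangle$ over functions feasible for $D$.*

*Proof.* The attainable vectors $(\beta,w)$ form a bounded convex set, and $\|w\|_2$ is the maximum of $\psi\cdot w$ over $\psi\ge0$ with $\|\psi\|_2\le1$. By the minimax theorem, $\Phi(D)=\max_\psi\langle f_\psi\rangle$, where
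$$f_\psi(z)=\min\Big\{\varepsilon(z),\ \min_i[\Delta(z,z_i)+\psi_i]\Big\}.$$
Each $f_\psi$ is feasible. Conversely, a feasible $f$ satisfies $f\le f_\psi$ for $\psi_i=f(z_i)$. ∎

Call $M\in\mathcal M_p$ *interior* if $r$ is $\frac12$-Lipschitz with values in $[\frac14,\frac34]$, $|r-\hat r|\le\varepsilon/2$, and rewards are Bernoulli and independent of the next state given the pair. This places no further restriction on the transitions.

**Theorem 1.** *Let $M\in\mathcal M_p$ be interior. Any interval with coverage at least $7/8$ throughout $\mathcal M_p$ has expected length at least $\Phi(D)/12$ at $M$. Any estimator errs by at least $\Phi(D)/8$, with probability at least $1/4$, on some MDP in $\mathcal M_p$ with the same transitions as $M$.*

*Proof.* Let $f$ attain the maximum in Lemma 5, and let $M'\in\mathcal M_p$ have mean rewards $r+f/4$. The two values differ by $\Phi(D)/4$. The KL divergence of the data law under $M'$ from that under $M$ is at most $\sum_i(f(z_i)/4)^2/(3/16)\le1/3$. By Pinsker's inequality, their total variation distance is below $0.41$.

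Under $M$, the interval therefore contains both values with probability at least $1-\frac14-0.41>\frac13$. The two error probabilities of an estimator sum to at least $0.59$. ∎

The next lemma relates the quantity in Lemma 4 to the oracle. Let $\lambda$ be the vector of site prices and $L=\log_2(4/\theta)$.

**Lemma 6.** *For any prices, $\langle\phi\rangle\le\big(85+\sqrt{2L}\,\|\lambda\|_2\big)\Phi_k+20T\theta$.*

*Proof.* See Appendix C.

### 4.4 Choosing $\theta$

The best $\theta$ is about $\Phi_k$, which is unknown. Given $\delta\in(0,1)$, set $\ell=\ln(3\log_2(n)/\delta)$. Run Algorithm 1 on the same data for each power of two in $[1/n,1/2]$, resetting the queues each time, and form the interval of Lemma 2. Let $I$ be the shortest among these intervals and $[0,T]$. Its midpoint is our value estimate.

The procedure uses $O(n^2)$ backward passes. Each takes time polynomial in $n$, $T$ and the number of anchors, for fixed $p$, given the ability to integrate against $\pi_e$ and $\hat P$.

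### 4.5 Optimality of the priced MoE simulator

**Theorem 2.** *Let $p\in(1,\infty]$ and let $k$ be as in (2). For every design and every MDP in $\mathcal M_1$, $\Pr(v\in I)\ge1-\delta$. For every MDP in $\mathcal M_p$,*
$$\mathbb E|I|\le O\big(T^3\log(n/\delta)\big)\Big(\Phi_k+\frac1n\Big),$$
*where the implied constant is absolute.*

By Theorem 1, at an interior instance $\Phi_k/12$ is a lower bound for every valid interval computed from $D_k$. This includes intervals designed with that instance in mind.

*Proof.* Coverage follows from Lemma 2 and a union bound. If $\Phi_k>1/2$, the length bound follows from $|I|\le T$. Otherwise consider the run with the smallest $\theta\ge\max\{\Phi_k,1/n\}$, and put $\bar c=\mathbb E\hat\kappa=N^{-1}\sum_e\mathbb EC_e$.

Reading site $s$ changes $\lambda_s$ to $2\lambda_s+\theta$, which increases $\lambda_s^2$ by $\theta2^{j_s}(3\lambda_s+\theta)$. Given the full trajectory, a site on it is read with probability at most $2^{-j_s}$. So episode $e$ increases $\|\lambda\|_2^2$ by at most $\theta(3C_e+T\theta)$ in conditional expectation. Prices never decrease, and hence in every episode
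$$\mathbb E\|\lambda\|_2^2\le(3\bar c+T\theta)/\theta .$$

On an accurate plan, Lemmas 4 and 6 give $C_e\le848T^2\theta+8T\theta\sqrt{2L}\,\|\lambda\|_2$. By Lemma 3, inaccurate plans contribute at most $7T/n\le7T\theta$ to $\bar c$. Using Jensen's inequality and $\sqrt{xy}\le3x/2+y/6$,
$$\bar c\le855T^2\theta+\sqrt{128T^2L\theta\,(3\bar c+T\theta)}\le(855+192L)T^2\theta+\frac{3\bar c+T\theta}6 .$$
Thus $\bar c=O(T^2L\theta)$. Finally, $\mathbb E|I|\le6T\bar c+90T^2\theta\ell$ and $\theta\le2(\Phi_k+1/n)$. ∎

A change of metric extends the result to $p=1$, with an arbitrarily small loss in the exponent.

**Corollary 1.** *Let $\alpha\in(0,1)$, and run the method with metric $\Delta^\alpha$, error bound $\varepsilon^\alpha$ and $p=1/\alpha$. On every MDP in $\mathcal M_1$, the interval has coverage at least $1-\delta$ and*
$$\mathbb E|I|\le O\big(T^4\log(n/\delta)\big)(\Phi_k^\alpha+1/n),\qquad k=O\big((24T)^{3/(1-\alpha)}\log^2(nT)\big).$$

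*Proof.* The distance $W_{1/\alpha}$ under $\Delta^\alpha$ equals $W_1^\alpha$ under $\Delta$, so the transitions satisfy the hypothesis of Theorem 2. The other hypotheses follow from concavity and subadditivity of $x^\alpha$. Under the new metric, a rule in (1) has cost at most $T^{1-\alpha}\beta^\alpha$. Also $\|w\|_2\le T$. The new oracle error is therefore at most $2T\Phi(D_k)^\alpha$, and Jensen's inequality completes the proof. ∎

## 5 Demonstrations in Synthetic Domains

All domains in this section have one action and $\varepsilon\equiv1$.

### 5.1 Motivating examples for the planner

**Greedy stitching compounds error.** Take identity dynamics on $[0,1]$, started at $0$, with reward $r(z)=z$ at step $T$ only. Put $a_t=(3/2)^{t-T}$. Step 1 has data only at $a_1$, and each later step has data at $0$ and at $a_t$. As the number of transitions at each of these points grows, $\Phi_k\le a_1+o(1)$. Nearest-neighbor stitching moves to $a_1$, then to $a_2$, and so on. Its error is $1=(3/2)^{T-1}a_1$, although the dynamics preserve distances.

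**Planning on recorded outcomes creates bias.** Let $T=2$, with a well-sampled initial pair that leads to $0$ or $1$ with equal probability. At step 2, let $r(z)=z$, with data at $0$ and at $1-b$ for a small $b>0$. A planner that is free to select transitions by their outcomes uses only those that led to $0$. It makes no jumps and reports $0$, although $v=1/2$.

### 5.2 A domain where no estimator matches the oracle

At $p=1$, inequality (8) loses its small factor. The next theorem shows that no other method can repair this. We use the convention $1/p'=0$ when $p=1$.

**Theorem 3.** *Let $p\in[1,\infty]$, $T\ge3$, and let $k\ge100T^2$ be an integer. There are a design with $n\le k^{O(T)}$ transitions, a number $b\ge1/n$, and a finite family of MDPs in $\mathcal M_p$ with the following properties. Each member has $\Phi_k\le3b$. For every estimator $\tilde v$, some member satisfies*
$$\Pr\Big(|\tilde v-v|\ge\tfrac14\big(2k^{-8/p'}\big)^{T-2}\,b\Big)\ge\tfrac13 .$$

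*Proof.* See Appendix D.

In the construction, the true trajectory leaves the data only once, by a distance $b$. At each later step it takes a rare transition to a point that the data cannot identify. For $p=1$, the product of the surviving probability and the uncertain distance doubles each time.

At $p=1$ the error is at least $2^{T-6}(\Phi_k+1/n)$. Taking $k=2^T$ for large $T$ gives $\log n=O(T^2)$. Since $\Phi_k$ is nondecreasing in $k$, Theorem 2 cannot hold at $p=1$ with both $k$ and the leading factor polynomial in $T$ and $\log n$.

For $p>1$, the loss is still $\Omega(2^{T/2})$ whenever $100T^2\le k\le2^{p'/16}$. Some exponential dependence on $p'$ in (2) is therefore necessary.

## 6 Discussion

Up to polynomial factors in error and sample size, the oracle mixture (1) describes the best possible combination of a model with logged transitions whenever $p>1$. Planning over the two sources attains it. For $p=1$ the same guarantee is impossible, so the distance used to compare next-state distributions decides whether compounding can be avoided.

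The results have several limits.

- The polynomial factors are large and have not been optimized. We make no claim about empirical performance.
- Lipschitz constants above 1 enter $\Phi$ through the rescaled metrics, and Theorem 1 then refers to the rescaled class. The planner removes compounding caused by the simulator, but amplification by the dynamics remains.
- The lower bounds concern a fixed design, and Theorem 1 assumes reward noise of constant size. Noiseless data, or whole trajectories with a known behavior policy, can allow smaller errors.
- The metric and the bound $\varepsilon$ must be supplied. Some such bound is needed for valid intervals, since Theorem 1 applies even when the model happens to be exact.

It remains open to find the smallest $k$ for which Theorem 2 holds, and to extend the result to discontinuous evaluation policies.

## A Proof of Lemma 2

Let $\bar C=N^{-1}\sum_eC_e$ and $\bar v=N^{-1}\sum_e\mathbb E_eg$.

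The variable $X_e=\theta\omega g/(2T)$ lies in $[0,1]$, and (3) gives $\mathbb E_eX_e^2\le(\theta^2+\theta C_e)/4$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_e\exp\big(\pm(X_e-\mathbb E_eX_e)-\mathbb E_eX_e^2\big)\le1 .$$
Multiply over episodes and apply Markov's inequality. With probability at least $1-2e^{-\ell}$,
$$\Big|\sum_e(X_e-\mathbb E_eX_e)\Big|\le\frac{N(\theta^2+\theta\bar C)}4+\ell .$$
Multiplying by $2T\theta$ gives $|\hat v-\bar v|\le T(\theta+\bar C)/2+2T\theta\ell$.

The variable $Y_e=\theta\omega\kappa/(14T)$ also lies in $[0,1]$, where $\exp(-y)\le1-y/2$. So $\mathbb E_e\exp(\frac12\mathbb E_eY_e-Y_e)\le1$. With probability at least $1-e^{-\ell}$, it follows that $\sum_e\mathbb E_eY_e\le2\sum_eY_e+2\ell$. Equivalently,
$$\bar C\le2\hat\kappa+28T\theta\ell .$$

Lemma 1 gives $|\bar v-v|\le T\bar C$. On both events,
$$|\hat v-v|\le\tfrac32T\bar C+\tfrac52T\theta\ell\le3T\hat\kappa+45T^2\theta\ell.\qquad∎$$

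## B Proof of Lemma 3

The planning outcomes of a site influence later prices, and through them the functions evaluated in (4). We handle this dependence by counting the ways in which it can arise.

Prices only increase, closed sites stay closed, and all operations in (4)–(5) are monotone. By backward induction, $G(s)$ is nondecreasing over episodes. Its history is thus one of at most $(N+1)^\Gamma$ nondecreasing sequences in $\mathcal G^N$.

Fix a site $s$ at step $t$. Condition on the algorithm's random seeds and on all outcomes except the planning outcomes of $s$. For each nondecreasing sequence $\gamma$, consider the run in which $G(s)$ is replaced by $\gamma_e$ in episode $e$. This run never uses the planning outcomes of $s$, so its functions $V_{t+1}$ are fixed by the conditioning. For each episode and each $u\in\mathcal G$, Hoeffding's inequality bounds the probability of a deviation greater than $\eta u$ by $2\exp(-2m\eta^2)$.

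The actual run coincides with the modified run in which $\gamma$ is the actual history of $G(s)$. A union bound over sites, sequences, episodes and thresholds bounds the failure probability by
$$2nN\Gamma(N+1)^\Gamma\exp(-2m\eta^2).$$
Since $N\le n^2$, this is at most $1/n$ by (2). ∎

## C Proof of Lemma 6

Let $h(z)$ be the distance from $z$ to the $k$th nearest logged pair of its step, counted with multiplicity. Set $h=1$ at steps with fewer than $k$ logged pairs. The function $\bar h=\max\{h,\theta\}$ is 1-Lipschitz.

**Claim.** *At a step with at least $k$ logged pairs, there is a map $i\mapsto s(i)$ to sites such that $c(z_i,s(i))\le20\bar h(z_i)$ and each site has at most $kL$ preimages.*

*Proof.* Say that $i$ is of the first kind if it belongs to a site of radius at most $4\bar h(z_i)$. Map it to that site. This costs at most $20\bar h(z_i)$ and gives each site at most $k$ preimages.

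For any other $i$, fix $k$ logged transitions within $h(z_i)$ of $z_i$. Let $s(i)$ be the first site formed that takes one of them. Such a site exists because the construction cannot stop with $k$ transitions unassigned. When it was formed, the ball of radius $h(z_i)$ around $z_i$ was a candidate. Hence $\rho_{s(i)}\le h(z_i)$ and $\Delta(z_i,z_{s(i)})\le2h(z_i)$, and the cost is at most $6h(z_i)$.

Suppose that $k$ indices of this second kind map to the same site $s$, and that all have $\bar h(z_i)\in(a,2a]$. They all lie within $4a$ of $z_s$. The first site to take one of them therefore has radius at most $4a<4\bar h(z_i)$. That index is then of the first kind, a contradiction. Since $L-1$ intervals of the form $(a,2a]$ cover $[\theta,1]$, the claim follows. ∎

Anchors give $\phi\le2$ and $\phi\le\varepsilon+2\theta$. The claim gives $\phi(z_i)\le20\bar h(z_i)+\lambda_{s(i)}$. This remains true if $s(i)$ is closed, because then $\lambda_{s(i)}\ge2$.

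Put $f=(\phi-20\bar h)_+$, which vanishes at steps with fewer than $k$ logged pairs. It is 21-Lipschitz and satisfies
$$0\le f\le\varepsilon,\qquad\sum_if(z_i)^2\le kL\|\lambda\|_2^2,\qquad\phi\le f+20\min\{\varepsilon,h\}+20\theta.\tag{9}$$

Let $\tilde f=f/(21+\sqrt L\|\lambda\|_2)$ and $Y=\sum_{i\in D_k}\tilde f(z_i)^2$. With the prices held fixed, $\mathbb EY\le1$. The function $\tilde f/\sqrt{1+Y}$ is feasible for $D_k$. Lemma 5 and Jensen's inequality give $\Phi_k\ge\langle\tilde f\rangle/\sqrt2$, so
$$\langle f\rangle\le\big(21\sqrt2+\sqrt{2L}\,\|\lambda\|_2\big)\Phi_k .$$

Next, let $h'(z)$ be the distance from $z$ to the nearest pair of $D_k$ at its step, or 1 if there is none. Then $\min\{\varepsilon,h'\}$ is feasible for $D_k$. At most $k-1$ logged pairs are closer to $z$ than $h(z)$, so
$$\Pr(h'(z)\ge h(z))\ge(1-1/k)^{k-1}\ge1/e .$$
Hence $\langle\min\{\varepsilon,h\}\rangle\le e\,\Phi_k$. Substituting both bounds into (9) and using $21\sqrt2+20e<85$ proves the lemma. ∎

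## D Proof of Theorem 3

Symbols introduced here are local to this appendix. Put
$$q=k^{-8},\qquad Q=6T,\qquad S=360T^3\le k^2,\qquad N=k^{20T+1}.$$
Define $b_T=1/4$, $b_t=q^{1/p}b_{t+1}/2$ for $2\le t<T$, and $b=b_2$. Then $b\ge k^{-10T}$.

**The domain.** There are $N$ copies of the following space, at distance 1 from each other. Step 1 has two points $x_0,x_0'$ at distance $b$. Each step $t\ge2$ has a star, made of $S$ segments of length $b_t$ joined at a center and given the path metric, and a sink at distance 1 from the star. We identify each segment with its outer endpoint, called a leaf. The initial state is $x_0$ in a uniformly random copy.

Each copy has hidden leaves $u_2,\dots,u_T$, and hidden sets of leaves $A_t\ni u_t$ for $2\le t<T$. The transitions stay within the copy:

- The point $x_0$ moves to $u_2$, and $x_0'$ moves to the center of the first star.
- Each sink moves to the next sink.
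- For $2\le t<T$, consider a point at distance $\tau b_t$ from the center. Let $\xi=\tau$ if its segment is in $A_t$, and $\xi=-\tau$ otherwise. With probability $1-q$ it moves to the sink. With probability $q$ it moves to the point of segment $u_{t+1}$ at distance $(1+\xi)b_{t+1}/2$ from the center.

A leaf that avoids the sink thus moves to $u_{t+1}$ if it is in $A_t$, and to the next center otherwise. The function $\xi b_t$ is 1-Lipschitz on the star. Coupling the sink events shows that the next-state laws of two points on the star are within $q^{1/p}|\xi-\xi'|b_{t+1}/2=|\xi-\xi'|b_t$ in $W_p$. The Lipschitz condition is immediate at step 1 and for points at distance 1.

Fix a sign function $\chi$ on the segments at step $T$, equal to $+1$ on exactly half of them. Rewards vanish before step $T$. At step $T$, the reward is $1/2$ at the sink, and $1/2+\chi(u)\tau b_T$ at distance $\tau b_T$ along segment $u$. Every such MDP is in $\mathcal M_p$, and all have the same rewards.

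The true trajectory follows $u_2,u_3,\dots$ until it enters the sink. If $\bar\chi$ is the average of $\chi(u_T)$ over the copies, then
$$v=\tfrac12+\Lambda\bar\chi,\qquad\Lambda=q^{T-2}b_T=\big(2k^{-8/p'}\big)^{T-2}b.\tag{10}$$

**The design and the oracle.** Log $k^2$ transitions at every $x_0'$, every leaf and every sink. Then $1/b\le n\le k^{O(T)}$.

Given $D_k$, assign $x_0$ to a retained transition at $x_0'$, and assign each later true state to a retained transition at that same state. Use the model, at cost 1, if none was retained. At any given point this happens with probability at most $e^{-k}$. Each copy has probability $1/N$, so
$$\Phi_k\le b+Te^{-k}+\sqrt{T/N}\le3b.$$
The last inequality uses $N\ge T/b^2$ and $k\ge20T\ln k$, both of which follow from $k\ge100T^2$.

**A signed measure.** Take the $Q+1$ nodes $1$ and $10Tj^2$, for $j=1,\dots,Q$. They lie in $\{1,\dots,S\}$. Let $\sigma$ give each node its Lagrange weight for evaluation at 0. Then
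$$\sum_a\sigma(a)F(a)=F(0)\quad\text{for every polynomial $F$ of degree at most }Q.\tag{11}$$
The Lagrange formula gives
$$|\sigma(10Tj^2)|=\frac1{10Tj^2-1}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{10Tj^2-1}\cdot\frac{2(Q!)^2}{(Q-j)!\,(Q+j)!}\le\frac2{(10T-1)j^2}.$$
These terms sum to at most $4/(10T-1)$. By (11), all the weights sum to 1. Therefore $\|\sigma\|_1\le1+8/(10T-1)\le1+1/T$.

**Two priors.** Under the priors $\mathbb P_+$ and $\mathbb P_-$, the copies are independent. In each copy:

1. Independently for $2\le t<T$, draw $a_t$ from $|\sigma|/\|\sigma\|_1$, draw $u_t$ uniformly, and draw $A_t$ uniformly among the sets of size $a_t$ that contain $u_t$.
2. Under $\mathbb P_\pm$, draw $u_T$ uniformly subject to $\chi(u_T)=\pm\prod_t\operatorname{sign}\sigma(a_t)$.

The mean of $\chi(u_T)$ is $\pm\|\sigma\|_1^{-(T-2)}$, which has magnitude at least $1/e$. By Chebyshev's inequality,
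$$\mathbb P_\pm(\pm\bar\chi<1/4)\le100/N.\tag{12}$$

**The data do not distinguish the priors.** Each logged transition from a leaf at a step $2\le t<T$ avoids the sink according to a coin that is independent of the hidden variables. In a given copy, let $E_t$ be the set of leaves with at least one such transition. Then
$$\Pr(|E_t|>Q)\le(Sk^2q)^{Q+1}\le k^{-24T-4}.$$
So, except with probability at most $k^{-4T}$, every $E_t$ in every copy has size at most $Q$. Condition on coins with this property.

The data of a copy reveal exactly the sets $I_t=A_t\cap E_t$, together with $u_{t+1}$ whenever $I_t\ne\emptyset$. Put $I_1=\emptyset$. A possible observation is thus an event $O=\bigcap_{t=2}^TO_t$. Here $O_t$ specifies $A_t\cap E_t$ if $t<T$, and specifies $u_t$ if $I_{t-1}\ne\emptyset$.

Given the sizes $a_t$, the density of $u_T$ relative to the uniform law is $1\pm\chi(u_T)\prod_t\operatorname{sign}\sigma(a_t)$. Independence across steps gives
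$$\mathbb P_+(O)-\mathbb P_-(O)=\frac{2\,\mathbb E_{\mathrm{unif}}[\chi(u_T)\mathbf 1_{O_T}]}{\|\sigma\|_1^{T-2}}\prod_{t=2}^{T-1}\sum_a\sigma(a)\Pr(O_t\mid a_t=a).$$

If $I_{T-1}=\emptyset$, then $O_T$ imposes no condition and the expectation is zero. Otherwise let $t$ be the first step with $I_t\ne\emptyset$. Then $O_t$ does not specify $u_t$. Given $a_t=a$, the set $A_t$ is uniform among sets of size $a$, so in falling factorial notation
$$\Pr(O_t\mid a_t=a)=\frac{(a)_{|I_t|}\,(S-a)_{|E_t|-|I_t|}}{(S)_{|E_t|}} .$$
This is a polynomial in $a$ of degree at most $Q$ that vanishes at 0. By (11), the corresponding factor is zero.

In both cases $\mathbb P_+(O)=\mathbb P_-(O)$. Since the copies are independent, the conditional laws of the whole data set agree. The unconditional laws are therefore within $k^{-4T}$ in total variation.

**Conclusion.** For any estimator,
$$\mathbb P_+(\tilde v\le\tfrac12)+\mathbb P_-(\tilde v\ge\tfrac12)\ge1-k^{-4T}.$$
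By (10) and (12), under one of the priors the error is at least $\Lambda/4$ with probability at least $(1-k^{-4T})/2-100/N\ge1/3$. The same bound then holds for some MDP in the support of that prior. ∎
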